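# ON EXACT RATES OF DESCENT PROCESSES FOR TAME FUNCTIONS AND A CRITERION OF FINITE CONVERGENCE TO AN ISOLATED MINIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous and iterative processes that satisfy the usual sufficient-decrease and relative-error inequalities for a continuous tame function (for example, a semialgebraic or analytic one) on a closed set. Every convergent process that is slower than linear has an exact power rate, taken from a finite list. At a minimum that is isolated up to symmetry, the order of the Łojasiewicz upper bound is attained by every such process started in a certain relatively open set; for iterations this is asserted when the bound is sublinear. In particular, all nearby gradient trajectories reach such a minimum in a finite time if and only if Antipin's growth condition holds. For general solution sets of nonconvex problems this criterion fails.

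## 1. INTRODUCTION

We begin with an example in the plane. Let $x=(y,z)$ and

$$f(x)=|y|^{3/2}+z^4. \tag{1.1}$$

The system $\dot x=-\nabla f(x)$ splits into two equations. The coordinate $y$ vanishes after a finite time, whereas $|z(t)|\sim(8t)^{-1/2}$ unless $z(0)=0$. There is thus a fast regime with $f\asymp|x|^{3/2}$ and a slow one with $f\asymp|x|^4$. Here $A\asymp B$ means that $A/B$ stays between two positive constants.

Now let the velocity be chosen by any rule subject to $\langle\nabla f,\dot x\rangle\le-\mu|\nabla f||\dot x|$, where $\mu>0$. One might hope to steer the trajectory from the slow regime to the fast one. However,

$$\frac{d}{dt}\ln\frac{f(x)}{|x|^4}\le-\frac{|\dot x|}{|x|}\left(\mu\,\frac{|x||\nabla f(x)|}{f(x)}-4\right). \tag{1.2}$$

On the curve $f=2|x|^4$ we have $|y|\asymp|x|^{8/3}$, so $|x||\nabla f|/f\asymp|x|^{-5/3}$. Near the origin the right-hand side of (1.2) is therefore nonpositive on this curve, and no such rule leads out of the region $f\le2|x|^4$. We shall show that barriers of this kind exist for every tame function.

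Antipin [1] observed that the gradient trajectories of $|x|^{1+\nu}$, $0\le\nu<1$, reach the minimum in a finite time. He proposed the condition

$$f(x)-f(x^*)\ge\gamma\operatorname{dist}(x,X^*)^{1+\nu},\qquad\gamma>0,\quad0\le\nu<1, \tag{1.3}$$

as the source of finite convergence. Here $X^*$ is the solution set. The case $\nu=0$ is a sharp minimum, and $\nu>0$ is his smooth minimum with a sharp derivative.

The present theory starts from the Łojasiewicz inequality $|\nabla f|\ge c(f-f(x^*))^\theta$. For $\theta<1/2$ it gives finite convergence of gradient trajectories. For $\theta>1/2$ it gives

$$f(x^k)-f(x^*)=O\big(k^{-1/(2\theta-1)}\big) \tag{1.4}$$

for a large class of iterative methods [2–4].

These statements are one-sided. The failure of (1.3) produces points of slow motion at arbitrarily small distances from the solution, but these points may lie on different trajectories. So it does not follow directly that any one trajectory is slow. We ask whether (1.3) is necessary, and whether (1.4) is the true rate for a given function and a given method. For tame functions, and for the descent processes defined by (3.1) and (4.1), the answers are as follows.

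1. The possible rates at a given limit point are described by a finite set of exponents, and the power estimates are two-sided (Theorems 1 and 3).
2. At a minimum isolated up to symmetry, condition (1.3) is necessary and sufficient for finite convergence of all nearby gradient trajectories (Theorem 2). If the best exponent $\theta$ exceeds $1/2$, then (1.4) is exact for every method of the class on a nonempty relatively open set of initial points (Theorem 4). Neither convexity nor smoothness is needed.
3. For general solution sets these converse statements fail. Nevertheless, near an interior minimum of a tame $C^2$ function, a descent method with a continuous iteration map converges linearly from all nearby points only if the Łojasiewicz inequality holds with $\theta=1/2$ (Theorem 5).
4. For a convex analytic function with a unique degenerate minimum, the gradient method with a small constant step attains (1.4) from almost every point of a given ball about the minimum (Theorem 6).

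The closest earlier work is that of Kurdyka, Mostowski, and Parusiński [5], continued in [6]. They introduced characteristic exponents and controlled the ratio $f/|x|^p$ along gradient trajectories of an analytic function. We take this idea from them, and for those trajectories the first assertion of Theorem 1 is theirs. Exact power rates for analytic evolution equations are found in [7]. Slow solutions are constructed in [8, 9] under hypotheses on the leading nonlinear term. A converse theorem for linear convergence is given in [10], where the rate is assumed uniform in the initial point. In [11] the Łojasiewicz inequality is characterized by curves assembled from pieces of different trajectories. Our converse statements concern single trajectories and need no nondegeneracy hypothesis. They also allow finite steps and directions other than the gradient.

## 2. CHARACTERISTIC EXPONENTS AND THE ORDER OF A MINIMUM

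Consider the problem of finding a point of

$$X^*=\operatorname{Argmin}\{f(x):x\in Q\}, \tag{2.1}$$

where $Q\subset\mathbb R^n$ is closed and $f$ is continuous on $Q$. We put $f=+\infty$ outside $Q$. A local minimum is brought to this form by intersecting $Q$ with a ball; the results then concern processes that stay inside the ball.

Throughout the paper $f$ is *tame*, i.e., its graph is definable in a polynomially bounded o-minimal structure on the real field [12]. This covers semialgebraic functions, analytic functions restricted to a closed ball, and the functions built from them by sums, maxima, compositions, and real powers.

Let $\partial f$ be the limiting subdifferential and put $s(x)=\operatorname{dist}(0,\partial f(x))$. Thus $s=|\nabla f|$ at interior points of $Q$ near which $f$ is smooth. We fix a critical point $x^*$, i.e., $s(x^*)=0$, which need not yet be a solution, and normalize

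$$x^*=0,\qquad f(x^*)=0.$$

The letters $c,C$ denote positive constants that may change from line to line.

We use definable choice, curve selection, and the monotonicity theorem, with a number of pieces bounded uniformly in parameters [12]. We also need three known facts.

(A) A positive definable function $g$ on an interval $(0,\delta)$ satisfies $g(\rho)\sim c\rho^p$ and $\rho g'(\rho)/g(\rho)\to p$ as $\rho\to0$, for some real $p$ [12].

(B) If $\xi$ is a definable curve on which $s$ is finite, then

$$|(f\circ\xi)'|\le s(\xi)\,|\xi'| \tag{2.2}$$

except at finitely many parameter values. This follows from the projection formula of [13].

(C) There is $\theta<1$ such that, at all points of $Q$ near $0$ where $f>0$,

$$s(x)\ge cf(x)^\theta. \tag{2.3}$$

This is the nonsmooth Łojasiewicz inequality [13] combined with (A).

We call $p>0$ a *characteristic exponent* at $0$ if there is a sequence $x_j\to0$, $x_j\ne0$, with

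$$f(x_j)\asymp|x_j|^p,\qquad s(x_j)=O(|x_j|^{p-1}).$$

Let $P$ be the set of these exponents. For $r(x)=|x|$ and $K,q>0$, put

$$W_K=\{x\in Q:\ f(x)>0,\ r(x)s(x)\le Kf(x)\},\qquad u_q(x)=\frac{f(x)}{r(x)^q}. \tag{2.4}$$

The following lemma is a nonsmooth counterpart of the results of [5, Section 4].

**Lemma 1.** *The set $P$ is finite. For every $K$ there is $C_K\ge1$ such that each point $x\in W_K$ sufficiently close to $0$ satisfies*

$$C_K^{-1}\le u_p(x)\le C_K\quad\text{for some }p\in P. \tag{2.5}$$

*At all points of $Q$ near $0$ where $f>0$,*

$$r(x)s(x)\ge cf(x). \tag{2.6}$$

*Finally, for each $p\in P$ there is a definable curve $\xi$ with $|\xi(\rho)|=\rho$, $f(\xi(\rho))\sim c\rho^p$, and $s(\xi(\rho))=O(\rho^{p-1})$.*

**Proof.** Let $\Omega(K,\rho)$ be the set of values of $f$ on $W_K\cap\{|x|=\rho\}$. For $h\in\Omega(K,\rho)$, choose a point $\xi_{K,\rho}(h)$ of this intersection at which $f=h$, definably in $(K,\rho,h)$.

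There is an integer $N$, independent of $K$ and $\rho$, such that $\Omega(K,\rho)$ splits into at most $N$ points and open intervals, and on each interval $\xi_{K,\rho}$ is $C^1$ with monotone coordinates. The arc over such an interval $I$ lies on the sphere of radius $\rho$, so its length is at most $2n\rho$. By (2.2),

$$1\le s(\xi_{K,\rho}(h))\,|\xi'_{K,\rho}(h)|\le\frac{Kh}{\rho}\,|\xi'_{K,\rho}(h)|$$

outside a finite set. Hence

$$\int_I\frac{dh}{h}\le2nK.$$

Thus $\Omega(K,\rho)$ has at most $N$ connected components. Each has a positive infimum, and its supremum is at most $e^{2nNK}$ times its infimum.

Fix $K$. For small $\rho$ the number of components is constant, and their infima are definable functions of $\rho$. By (A) they have power asymptotics. Let $P_K$ be the set of positive exponents that occur. Components with nonpositive exponents cannot occur, because $f(x)\to0$ as $x\to0$ in $Q$. We obtain (2.5) with $P_K$ in place of $P$.

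If $h(\rho)$ is the midpoint of a component with exponent $p$, then $\xi(\rho)=\xi_{K,\rho}(h(\rho))$ is a curve with the properties in the last assertion. In particular, $P_K\subset P$. Conversely, a sequence that defines an exponent $p\in P$ lies in $W_K$ for all large $K$, and (2.5) then forces $p\in P_K$. Every finite subset of $P$ is therefore contained in some $P_K$. Hence $P$ has at most $N$ elements.

Suppose that (2.6) fails. Curve selection gives a definable curve $\xi$ with $|\xi(\rho)|=\rho$, $f(\xi(\rho))>0$, and $\rho s(\xi)/f(\xi)\to0$. The vector $\xi(\rho)/\rho$ has a limit, so $|\xi'(\rho)|\to1$ by monotonicity and l'Hôpital's rule. Since $f(\xi(\rho))\to0$, fact (A) gives $\rho(f\circ\xi)'/f(\xi)\to p>0$. This contradicts (2.2). $\square$

We say that $x^*=0$ is a *minimum isolated up to symmetry* if the following conditions hold:

- $0\in X^*$, and $f$ does not vanish identically on any neighborhood of $0$ in $Q$;
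- every solution close to $0$ is mapped to $0$ by an isometry of $\mathbb R^n$ that preserves $Q$ and $f$.

The second condition is trivially satisfied at an isolated solution. It also holds for the function $|Ax-b|^{1+\nu}$ of [1] with a singular matrix, where the isometries are translations. Another example is the function $|UU^\top-M|^2$ of a matrix $U$, when $UU^\top=M$ is solvable; the isometries are right multiplications by orthogonal matrices.

For such a minimum put $d(x)=\operatorname{dist}(x,X^*)$. Given $x\in Q$ near $0$, apply the isometry that maps a nearest solution to $0$. We obtain a point $\hat x\in Q$ with

$$|\hat x|=d(\hat x)=d(x),\qquad f(\hat x)=f(x),\qquad s(\hat x)=s(x). \tag{2.7}$$

The definable function $\varphi(\rho)=\min\{f(x):x\in Q,\ |x|=d(x)=\rho\}$ is therefore defined for arbitrarily small $\rho>0$, and hence for all small $\rho>0$. It is positive and tends to zero. By (A) and (2.7), there are $\gamma^*,p^*>0$ such that

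$$\varphi(\rho)\sim\gamma^*\rho^{p^*},\qquad f(x)\ge\varphi(d(x))\ge c\,d(x)^{p^*}\quad\text{near }0. \tag{2.8}$$

We call $p^*$ the *order of the minimum*. Condition (1.3) holds near $0$ for some $\gamma$ and $\nu$ exactly when $p^*<2$.

**Lemma 2.** *At a minimum isolated up to symmetry, (2.5) and (2.6) also hold with $r=d$ in (2.4). Moreover, $p^*=\max P$, and the smallest exponent in (2.3) is $\theta=1-1/p^*$.*

For isolated minima the formula for $\theta$ is known [14, 15].

**Proof.** The first assertion follows from (2.7) and Lemma 1. Together with (2.8), it gives $s\ge cf/d\ge cf^{1-1/p^*}$. This inequality implies $p\le p^*$ for every $p\in P$.

Let $x_\rho$ be a point at which $\varphi(\rho)$ is attained, and let $y_\rho$ minimize $f(y)+4\varphi(\rho)\rho^{-2}|y-x_\rho|^2$ on $Q$. Comparison with $y=x_\rho$ and the optimality condition give

$$|y_\rho-x_\rho|\le\rho/2,\qquad f(y_\rho)\le\varphi(\rho),\qquad s(y_\rho)\le4\varphi(\rho)/\rho.$$

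Since $d(y_\rho)\ge\rho/2$, we have $f(y_\rho)\asymp\rho^{p^*}\asymp|y_\rho|^{p^*}$. Thus $p^*\in P$, and the exponent $1-1/p^*$ cannot be decreased. $\square$

From now on $r$ denotes either $|x|$ or, at a minimum isolated up to symmetry, $d(x)$. Both functions are Lipschitz with constant one. At such a minimum we also put

$$V(\lambda,\delta)=\{x\in Q:\ |x|<\delta,\ f(x)<\lambda\,d(x)^{p^*}\},\qquad\lambda>\gamma^*,\quad\delta>0. \tag{2.9}$$

This set is open in $Q$ and contains $x_\rho$ for all small $\rho$.

## 3. CONTINUOUS PROCESSES AND A CRITERION OF CONVERGENCE IN A FINITE TIME

Let $m>1$ and $a,b>0$. A curve $x:[0,\infty)\to Q$ is a *descent trajectory of degree $m$* if $x$ and $f(x)$ are locally absolutely continuous and, almost everywhere,

$$\frac{d}{dt}f(x)+a|\dot x|^m\le0,\qquad s(x)\le b|\dot x|^{m-1}. \tag{3.1}$$

The case $m=2$ includes the gradient system of a $C^1$ function, the subgradient inclusion of a convex problem (2.1), and gradient systems in any variable metric uniformly equivalent to the Euclidean one. The rescaled systems $\dot x=-\nabla f/|\nabla f|^{(m-2)/(m-1)}$ have degree $m$; sufficient conditions for their finite convergence are given in [16].

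We put $t_f=\inf\{t:f(x(t))=0\}\le\infty$. Finite convergence here refers to the point $x(t)$ itself, as in the introductory examples of [1], rather than to the auxiliary point $x+\dot x$ used later in that paper.

We first record some standard consequences of (3.1). Clearly,

$$-\frac{d}{dt}f(x)\ge\frac ab\,s(x)|\dot x|,\qquad-\frac{d}{dt}f(x)\ge c\,s(x)^{m/(m-1)}. \tag{3.2}$$

If $\tau<t$ and $f(x(t))\ge0$, Hölder's inequality gives

$$a|x(t)-x(\tau)|^m\le(t-\tau)^{m-1}f(x(\tau)). \tag{3.3}$$

Put $\sigma=\min\{1/m,\,1-\theta\}$. On any part of the trajectory that lies near $0$ and has $f\ge0$, inequalities (2.3) and (3.2) yield

$$\int_\tau^t|\dot x|\le Cf(x(\tau))^\sigma,\qquad(t-\tau)f(x(t))^{(1-\sigma)m/(m-1)}\le Cf(x(\tau)). \tag{3.4}$$

Hence a trajectory converging to $0$ eventually satisfies $|x|\le Cf(x)^\sigma$.

If $0\in X^*$, then (3.4) also gives the following *capture property*. Trajectories with given $m,a,b$ that start sufficiently close to $0$ remain in any prescribed neighborhood of $0$ and converge, uniformly, to points of $X^*$.

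**Lemma 3.** *Let $q>0$ and $K\ge2^qb/a$. On a time interval where $f(x)>0$ and $x\notin W_K$, the function $u_q(x(t))$ does not increase. If*

$$\lambda>C_K\qquad\text{or}\qquad0<\lambda<2^{-q}C_K^{-1}, \tag{3.5}$$

*then there is a neighborhood of $0$ in which the inequality $u_q\le\lambda$ is preserved along descent trajectories as long as $f>0$.*

**Proof.** Outside $W_K$, by (3.2),

$$\frac{d}{dt}\ln u_q(x)\le-\frac{|\dot x|}{r(x)}\left(\frac ab\,\frac{r(x)s(x)}{f(x)}-q\right)\le0.$$

Next we claim that, near $0$,

$$W_K\cap\{\lambda\le u_q\le2^q\lambda\}=\varnothing. \tag{3.6}$$

Indeed, on the set where (2.5) holds with $p\ne q$, the function $u_q$ tends to $0$ or to $\infty$ as $x\to0$. The case $p=q$ is excluded by (3.5). To pass from $u_q\le\lambda$ to $u_q>\lambda$, the function $u_q$ would have to increase inside the layer in (3.6), which is impossible. $\square$

**Lemma 4.** *Suppose that, as $t\uparrow t_f$, a descent trajectory stays in the neighborhood where (2.6) holds, $0<f(x)\to0$, and $f(x)\asymp r(x)^p$. Then*

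$$\begin{array}{lll}t_f<\infty,&r(x(t))\asymp(t_f-t)^{(m-1)/(m-p)}&\text{if }p<m,\\[2pt] t_f=\infty,&\ln(1/r(x(t)))\asymp t&\text{if }p=m,\\[2pt] t_f=\infty,&r(x(t))\asymp t^{-(m-1)/(p-m)}&\text{if }p>m.\end{array} \tag{3.7}$$

**Proof.** Put $\rho_j=\Lambda^{-j}$, and for large $j$ let $t_j$ be the first time at which $f=\rho_j^p$. Then $t_j\uparrow t_f$. Choose $\Lambda$ so large that $r(x(t_{j+1}))\le r(x(t_j))/2$. On $[t_j,t_{j+1}]$ we have $r\asymp\rho_j$, and $s\ge c\rho_j^{p-1}$ by (2.6). Inequalities (3.3) and (3.2) give, respectively,

$$c\rho_j^m\le(t_{j+1}-t_j)^{m-1}\rho_j^p,\qquad c\,(t_{j+1}-t_j)\,\rho_j^{(p-1)m/(m-1)}\le\rho_j^p.$$

Hence $t_{j+1}-t_j\asymp\rho_j^{(m-p)/(m-1)}$. Summation over $j$ gives (3.7). $\square$

**Theorem 1.** *Let $f$ be tame, and let a nonconstant descent trajectory of degree $m$ converge to the critical point $0$. Then there is $p\in P$ such that $f(x(t))\asymp|x(t)|^p$ as $t\uparrow t_f$, and (3.7) holds with $r=|x|$. Conversely, each $p\in P$ occurs for some descent trajectory of degree $m$ with suitable $a$ and $b$.*

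**Proof.** The function $f(x(t))$ decreases to zero. It is positive for $t<t_f$, and $x(t)=0$ for $t\ge t_f$.

Take $q$ larger than $1/\sigma$ and than all elements of $P$, and put $K=2^qb/a$. Choose $\lambda_+>C_K$ and $0<\lambda_-<2^{-q}C_K^{-1}$. For each $p\in P$ and $t$ near $t_f$, Lemma 3 shows that either of the inequalities $u_p\le\lambda_\pm$ persists once it holds. Therefore one of the relations

$$u_p>\lambda_+,\qquad\lambda_-<u_p\le\lambda_+,\qquad u_p\le\lambda_- \tag{3.8}$$

holds for all $t<t_f$ sufficiently close to $t_f$.

Suppose that the middle relation occurs for no $p\in P$. By (2.5) the trajectory eventually avoids $W_K$, so $u_q$ is bounded. Then $f\le C|x|^q\le Cf^{\sigma q}$. This is impossible, because $\sigma q>1$ and $0<f\to0$. Thus $f\asymp|x|^p$ for some $p\in P$, and Lemma 4 applies.

For the converse, take the curve $\xi$ of Lemma 1. It satisfies $|\xi'|\to1$ and $(f\circ\xi)'\asymp\rho^{p-1}$. Put $x(t)=\xi(\rho(t))$, where $\dot\rho=-\rho^{(p-1)/(m-1)}$ and $\rho(0)$ is small. If $\rho$ reaches zero, keep $x=0$ afterwards. Substitution gives (3.1). $\square$

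Consequently, at an arbitrary critical point, all descent trajectories of degree $m$ that converge to it arrive in a finite time if and only if $P\subset(0,m)$. This does not say which exponents a prescribed system realizes. At a minimum isolated up to symmetry, every system realizes the largest one.

**Theorem 2.** *Let $f$ be tame, and let $0$ be a minimum of order $p^*$ that is isolated up to symmetry.*

(a) *For any $m,a,b$ and $\lambda>\gamma^*$ there is $\delta>0$ such that every descent trajectory with these parameters that starts in $V(\lambda,\delta)$ satisfies $f(x)\asymp d(x)^{p^*}$, and (3.7) holds with $r=d$ and $p=p^*$.*

(b) *Consider any family of descent trajectories with common $m,a,b$ whose initial points are dense in a neighborhood of $0$ in $Q$. All trajectories of the family that start sufficiently close to $0$ reach $X^*$ in a finite time if and only if $p^*<m$. For $m=2$ this is equivalent to the validity of (1.3) near $0$ for some $\gamma$ and $\nu$.*

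**Proof.** Apply Lemma 3 with $r=d$, $q=p^*$, $K=2^qb/a$, and a level $\lambda'>\max\{\lambda,C_K\}$. By the capture property, for small $\delta$ a trajectory from $V(\lambda,\delta)$ stays in the neighborhood given by that lemma, and $f\to0$ along it. Hence $f\le\lambda'd^{p^*}$ for all $t<t_f$. The opposite estimate is (2.8). Lemma 4 now proves (a).

If $p^*\ge m$, the family contains trajectories that start in $V(\lambda,\delta)$ arbitrarily close to $0$. By (a), they have $t_f=\infty$. If $p^*<m$, Lemma 2 and (3.2) show that $f^{(m-p^*)/(p^*(m-1))}$ decreases at a rate bounded away from zero while $f>0$. Hence $t_f<\infty$. $\square$

## 4. ITERATIVE PROCESSES

Write $f_k=f(x^k)$, $r_k=r(x^k)$, and $\Delta_k=|x^{k+1}-x^k|$. A sequence in $Q$ is a *descent sequence of degree $m$* if

$$f_{k+1}+a\Delta_k^m\le f_k,\qquad s(x^{k+1})\le b\Delta_k^{m-1}. \tag{4.1}$$

For $m=2$ these are the conditions of Attouch, Bolte, and Svaiter [3], who verify them for a number of splitting and block methods. They hold for both iterative methods of [1]:

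- the proximal method with parameter $\alpha$ has $a=1/(2\alpha)$ and $b=1/\alpha$;
- gradient projection on a convex set, with an $L$-Lipschitz gradient and $\alpha<2/L$, has $a=1/\alpha-L/2$ and $b=1/\alpha+L$.

The cubically regularized Newton method [17], with a Lipschitz Hessian and a sufficiently large regularization parameter, has degree three. The rule that generates a descent sequence may be adaptive or random. Methods with unbounded step parameters, or with momentum tending to one, are in general outside this class.

The analogs of (3.2) are

$$f_k-f_{k+1}\ge\frac ab\,s(x^{k+1})\Delta_k,\qquad f_k-f_{k+1}\ge c\,s(x^{k+1})^{m/(m-1)}, \tag{4.2}$$

and (3.3) holds for integer times. For a step near $0$ with $f_{k+1}\ge0$ we also have

$$\Delta_k\le C(f_k^\sigma-f_{k+1}^\sigma). \tag{4.3}$$

Indeed, if $f_{k+1}\le f_k/2$, this follows from $\Delta_k\le(f_k/a)^{1/m}$. Otherwise (2.3) and (4.2) give $f_k-f_{k+1}\ge cf_k^{1-\sigma}\Delta_k$, and we use the concavity of $h^\sigma$.

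Thus (3.4) and the eventual estimate $|x^k|\le Cf_k^\sigma$ carry over to sequences. So does the capture property: when $0\in X^*$, the bound $\Delta_k\le(f_0/a)^{1/m}$ prevents a jump out of the neighborhood where (4.3) holds.

We call a step *short* if

$$r_k>0,\qquad f_{k+1}\ge0,\qquad u_m(x^k)\le2^{-m}a.$$

For a short step, $\Delta_k\le r_k/2$ and $r_{k+1}\ge r_k/2$.

**Lemma 5.** *Let $q>0$ and $K\ge2^qb/a$. If a short step ends outside $W_K$, then $u_q(x^{k+1})\le u_q(x^k)$. If $\lambda$ satisfies (3.5), then short steps sufficiently close to $0$ preserve the inequality $u_q\le\lambda$.*

**Proof.** We may assume $f_{k+1}>0$. Put $\tau=\Delta_k/r_{k+1}\le1$. If $x^{k+1}\notin W_K$, then (4.2) gives

$$f_k\ge f_{k+1}(1+2^q\tau),\qquad\text{whereas}\qquad r_k^q\le r_{k+1}^q(1+\tau)^q\le r_{k+1}^q(1+2^q\tau).$$

This proves the first assertion.

Every short step satisfies $u_q(x^{k+1})\le2^qu_q(x^k)$. So if $u_q(x^k)\le\lambda<u_q(x^{k+1})$, then $x^{k+1}\notin W_K$ by (3.6). This contradicts the first assertion. $\square$

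**Lemma 6.** *Suppose that a descent sequence eventually stays in the neighborhood where (2.6) holds, $0<f_k\to0$, and $f_k\asymp r_k^p$ with $p>m$. Then*

$$r_k\asymp k^{-(m-1)/(p-m)},\qquad f_k\asymp k^{-p(m-1)/(p-m)}. \tag{4.4}$$

**Proof.** All late steps are short, so $r_{k+1}\asymp r_k$ and $f_{k+1}\asymp f_k$. Put $\eta=(p-m)/(p(m-1))$. By (2.6) and (4.2), $f_k-f_{k+1}\ge cf_k^{1+\eta}$. Hence $f_{k+1}^{-\eta}-f_k^{-\eta}\ge c$, which gives the upper bounds.

For large $l$, let $k<l$ be the last index with $r_k>2r_l$. This index tends to infinity with $l$, and $r_k\le2r_{k+1}\le4r_l$. By (3.3),

$$ar_l^m\le a|x^l-x^k|^m\le l^{m-1}f_k\le Cl^{m-1}r_l^p.$$

This gives the lower bounds. $\square$

We say that a sequence *converges linearly* if $f_{k+1}\le\kappa f_k$ for some $\kappa<1$ and all large $k$. This includes finite termination. By (4.3), the distance to the limit is then bounded by a geometric progression.

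**Theorem 3.** *Let $f$ be tame, and let a descent sequence of degree $m$ converge to the critical point $0$. Then either it converges linearly, or (4.4) holds with $r=|x|$ and some $p\in P$, $p>m$.*

**Proof.** If $f_k=0$ for some $k$, the sequence is stationary from that index on. So assume $f_k>0$ for all $k$.

If $\liminf u_m(x^k)>0$, then (2.6) gives $s(x^k)\ge cf_k^{1-1/m}$ for large $k$. By (4.2), $f_k-f_{k+1}\ge cf_{k+1}$, and the convergence is linear.

Now let $\liminf u_m(x^k)=0$. Take $q$ larger than $m$, $1/\sigma$, and all elements of $P$, and put $K=2^qb/a$. Choose a positive $\varepsilon<2^{-m}\min\{a,C_K^{-1}\}$. The inequality $u_m(x^k)\le\varepsilon$ holds for arbitrarily large $k$. It makes the next step short, and by Lemma 5 it persists. Thus all late steps are short.

Lemma 5 now shows that, for each $p\in P$, one of the relations (3.8) holds for all large $k$. If the middle one occurred for no $p$, the sequence would eventually avoid $W_K$ and $u_q$ would be bounded. We would again obtain the contradiction $f_k\le Cf_k^{\sigma q}$. Hence $f_k\asymp|x^k|^p$ for some $p\in P$. Since $\liminf u_m(x^k)=0$, we have $p>m$, and Lemma 6 applies. $\square$

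**Theorem 4.** *Let $f$ be tame, and let $0$ be a minimum of order $p^*$ that is isolated up to symmetry. Fix $m,a,b$.*

(a) *If $p^*\le m$, every descent sequence with these parameters that starts sufficiently close to $0$ converges linearly.*

(b) *If $p^*>m$, then for every $\lambda>\gamma^*$ there is $\delta>0$ such that every descent sequence with these parameters and with $x^0\in V(\lambda,\delta)$ satisfies (4.4) with $r=d$ and $p=p^*$. In particular, if $m=2$ and the smallest Łojasiewicz exponent $\theta$ exceeds $1/2$, then*

$$f(x^k)\asymp k^{-1/(2\theta-1)},\qquad\operatorname{dist}(x^k,X^*)\asymp k^{-(1-\theta)/(2\theta-1)}. \tag{4.5}$$

**Proof.** By the capture property we may assume that the sequence stays in as small a neighborhood of $0$ as we wish, and that $f_k\to0$.

In case (a), Lemma 2 and (4.2) give $f_k-f_{k+1}\ge cf_{k+1}$.

In case (b), take $r=d$, $K=2^{p^*}b/a$, and $\lambda'>\max\{\lambda,C_K\}$. Since $p^*>m$, near $0$ the inequalities $r_k>0$ and $u_{p^*}(x^k)\le\lambda'$ make the step short. By Lemma 5, both inequalities then hold at $x^{k+1}$. By induction they hold for all $k$. Together with (2.8), this gives $0<f_k\asymp r_k^{p^*}$, and Lemma 6 applies. Formula (4.5) follows from $\theta=1-1/p^*$. $\square$

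Constant momentum does not improve (4.5). Let $Q=\mathbb R^n$, let $\nabla f$ be $L$-Lipschitz, and consider

$$x^{k+1}=x^k-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1}),\qquad0\le\beta<1,\quad0<\alpha<2(1-\beta)/L.$$

As in [18], put $F(x,y)=f(x)+\mu|x-y|^2$, and take $\beta/(2\alpha)<\mu<(2-\beta)/(2\alpha)-L/2$. The pairs $(x^k,x^{k-1})$ form a descent sequence of degree two for $F$. An isolated minimum of $f$ of order $p^*>2$ gives an isolated minimum of $F$ of the same order. Hence (4.5) holds whenever $x^0=x^{-1}\in V(\lambda,\delta)$ and $\delta$ is small.

The threshold $p^*<m$ of Theorem 2 does not give finite termination of iterations. For $f=|x|^{1+\nu}$ with $0<\nu<1$, the proximal relation $x^k=x^{k+1}+\alpha\nabla f(x^{k+1})$ shows that $x^{k+1}=0$ only if $x^k=0$. So the assertion of [1, Theorem 3] does not hold for $\nu>0$.

## 5. SOLUTION SETS WITHOUT SYMMETRY

Theorems 1 and 3 impose no condition on $X^*$. In Theorems 2 and 4 some condition is unavoidable, as two semialgebraic examples show. In both, $x=(y,z)\in\mathbb R^2$ and $X^*=\{z=0\}$.

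First let

$$f(x)=\min\{3|z|,\ y^2+2|z-y^2|\}.$$

Then $f\ge|z|$, so (1.3) holds with $\nu=0$. But the motion along the parabola $z=y^2$ with $\dot y=-2y/(1+4y^2)$ solves $\dot x\in-\partial f(x)$, satisfies (3.1) with $m=2$, and never reaches $X^*$.

Next let

$$f(x)=\max\{y^{2N}|z|,\ |z|-y^2\},\qquad N=1,2,\dots$$

On the parabola $z=y^2/2$ we have $f\asymp|z|^{N+1}$ and $s\asymp f^{N/(N+1)}$. Thus (1.3) fails at the origin, and $\theta\ge N/(N+1)$ there. On the other hand, differentiation in $z$ gives $s\ge f/|z|$ for $z\ne0$. A sequence that defines a characteristic exponent at any solution $x^*$ must therefore satisfy $|z|\ge c|x-x^*|$, and then $f\asymp|x-x^*|$. So $P\subset\{1\}$ at every solution. By Theorem 1, every descent trajectory that converges to a solution arrives in a finite time. By Theorem 3, every such descent sequence converges linearly.

For smooth functions, the boundary between linear and sublinear convergence can be determined for any solution set. It is given by the Polyak–Łojasiewicz inequality

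$$|\nabla f(x)|^2\ge cf(x), \tag{5.1}$$

whose geometric equivalents for $C^2$ functions are studied in [19].

**Theorem 5.** *Let $f$ be tame and of class $C^2$ near a solution $0$ that is interior to $Q$. Let $T$ be a continuous map from a neighborhood of $0$ to $Q$ whose steps $x^{k+1}=T(x^k)$ satisfy (4.1) with $m=2$ and fixed $a,b$.*

*If (5.1) holds near $0$, all orbits that start sufficiently close to $0$ converge linearly. Otherwise every neighborhood of $0$ contains a point whose orbit converges to $0$ and satisfies $|x^k|\asymp k^{-1/(p-2)}$ for some $p\in P$, $p>2$.*

**Proof.** The first assertion follows from (4.2) and the capture property.

Suppose that (5.1) holds in no neighborhood of $0$. Write $x=(y,z)$, where $y=\pi x$ is the projection onto $Y=\ker\nabla^2f(0)$ and $z\in Y^\perp$. Near $0$ the function $f$ is strongly convex in $z$. Its minimizer $z=\zeta(y)$ is a definable $C^1$ map with $\zeta(0)=0$ and $\zeta'(0)=0$. For $g(y)=f(y,\zeta(y))\ge0$ we have

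$$c|z-\zeta(y)|^2\le f(y,z)-g(y)\le C|\nabla_zf(y,z)|^2. \tag{5.2}$$

If $g$ vanished near $0$, then (5.1) would hold. Thus $Y\ne\{0\}$, and $g$ vanishes identically on no neighborhood of $0$.

Since $g(y)=o(|y|^2)$, fact (A) gives $g(y)=O(|y|^q)$ for some $q>2$. Put $K=2^qb/a$ and choose $\lambda>C_K$ with $g(y)\le\lambda|y|^q$ near $0$.

Let $B\subset Y$ be a small closed ball centered at $0$, and put $x^k(y)=T^k(y,\zeta(y))$ for $y\in B$. By the capture property, these maps take values near $0$ and converge uniformly to a continuous map $x^\infty:B\to X^*$. For $y\ne0$, induction and Lemma 5 with $r=|x|$ show that every step is short and that

$$x^k\ne0,\qquad f(x^k)\le\lambda|x^k|^q. \tag{5.3}$$

By (5.2), the inequality $f(x)\le\lambda|x|^q$ implies $|\pi x|\ge3|x|/4$ near $0$. Since $\Delta_k\le|x^k|/2$, the projection of each segment $[x^k,x^{k+1}]$ avoids $0$.

Assume that $x^\infty(y)\ne0$ for all $y\in\partial B$. Then also $\pi x^\infty(y)\ne0$ on $\partial B$. The projected polygonal orbits define a homotopy from the identity of $B$ to $\pi x^\infty$ that has no zeros on $\partial B$. Hence $\pi x^\infty$ has Brouwer degree one at $0$, and its image contains a neighborhood of $0$ in $Y$. But $0\le g(\pi x^\infty)\le f(x^\infty)=0$, so $g$ vanishes on this neighborhood. This is a contradiction.

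Consequently, for some $y\in\partial B$ the orbit converges to $0$. By (5.3), $\Delta_k=o(|x^k|)$, so $|x^{k+1}|/|x^k|\to1$ and the convergence is not linear. Theorem 3 gives the stated rate. The ball $B$ was arbitrarily small, which completes the proof. $\square$

## 6. THE GRADIENT METHOD FOR A CONVEX ANALYTIC FUNCTION

The set (2.9) may be very thin. For a convex analytic function, however, almost every orbit of the gradient method enters a set of this form.

**Theorem 6.** *Let $f$ be convex and analytic on $\mathbb R^n$, with a unique minimum $0$ at which the Hessian is singular. Let $B$ be an open ball centered at $0$ on which $\|\nabla^2f\|\le L$, and let $0<\alpha<1/L$. Then the order $p=p^*$ is an even integer, $p\ge4$. For all $x^0$ in an open subset of $B$ of full Lebesgue measure, the iterates $x^{k+1}=x^k-\alpha\nabla f(x^k)$ satisfy*

$$|x^k|\asymp k^{-1/(p-2)},\qquad f(x^k)\asymp k^{-p/(p-2)}. \tag{6.1}$$

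**Proof.** Take $Q=\overline B$. The map $T=I-\alpha\nabla f$ is a nonexpansive local diffeomorphism of $B$ into itself. Its orbits are descent sequences of degree two, and they converge to $0$ by the classical estimate

$$f(T^jx)\le|x|^2/(2\alpha j). \tag{6.2}$$

Since the Hessian is singular, $p>2$. Let $S$ be the set of initial points for which (6.1) holds. By Theorem 4, it consists of the points whose orbits enter one of the sets $V(\lambda,\delta(\lambda))$. Hence $S$ is open. It remains to show that $E=B\setminus S$ has measure zero.

We first find a direction in which $f$ is flattest. Put $l=\lceil p\rceil$. For $\psi(t)=f(x+tv)$, with $|v|=1$ and with $|x|$ and $\rho$ small, we have

$$|\psi^{(i)}(t)|\le C\rho^{-i}\Big(\max_{[0,\rho]}\psi+\rho^l\Big),\qquad|t|\le2\rho,\quad0\le i<l. \tag{6.3}$$

This follows by comparing $\psi$ with its Taylor polynomial of degree $l-1$ and using the equivalence of norms on polynomials of that degree.

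Apply (6.3) with $x=0$ and $v=x_\rho/\rho$, where $x_\rho$ minimizes $f$ on the sphere of radius $\rho$. By convexity the maximum in (6.3) is $O(\rho^p)$, so $\psi^{(i)}(0)\to0$ for $i<l$ as $\rho\to0$. A limit point $e$ of these directions therefore satisfies $f(te)=O(|t|^l)$. Comparison with (2.8) shows that $p=l$ and $f(te)\asymp|t|^p$. Since $f\ge0$, the integer $p$ is even.

Next, (6.3) on the ray through a small $x$ gives $f(2x)\le C(f(x)+|x|^p)\le Cf(x)$. By convexity,

$$f(x+te)\le\tfrac12f(2x)+\tfrac12f(2te)\le C(f(x)+|t|^p).$$

Write $D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Applying (6.3) with $v=e$, $i=2$, and $\rho=(f(x)+|\varepsilon|^p)^{1/p}$, we obtain, for small $x$ and $\varepsilon$,

$$D(x+\varepsilon e,x)\le C\varepsilon^2\big(f(x)^{1-2/p}+|\varepsilon|^{p-2}\big). \tag{6.4}$$

We now compare two orbits. For $x,y$ near $0$ put $G=\nabla f(y)-\nabla f(x)$. Then

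$$\langle G,y-x-\varepsilon e\rangle=D(y,x)+D(x+\varepsilon e,y)-D(x+\varepsilon e,x).$$

Since $y-G/L\in B$, we have $0\le D(y-G/L,x)\le D(y,x)-|G|^2/(2L)$. Using these two relations, the inequality $\alpha<1/L$, and (6.4), we find

$$|Ty-Tx-\varepsilon e|^2\le|y-x-\varepsilon e|^2+C_0\varepsilon^2\big(f(x)^{1-2/p}+|\varepsilon|^{p-2}\big), \tag{6.5}$$

where $C_0$ is a fixed constant.

Let $x^0\in E$. By Theorem 3 and Lemma 2, its orbit either converges linearly or has an exponent $p'$ with $2<p'<p$. In both cases

$$\sum_kf(x^k)^{1-2/p}<\infty,\qquad|x^k|=o\big(k^{-1/(p-2)}\big).$$

Choose $N$ so large that $x^N$ is close to $0$ and $C_0\sum_{k\ge N}f(x^k)^{1-2/p}\le1/8$. For small $\varepsilon\ne0$ put

$$y^j=T^j(x^N+\varepsilon e),\qquad J=\big\lfloor|\varepsilon|^{2-p}/(16C_0)\big\rfloor.$$

Summation of (6.5) gives

$$|y^j-x^{N+j}-\varepsilon e|\le|\varepsilon|/2,\qquad0\le j\le2J.$$

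For $J\le j\le2J$ we have $|x^{N+j}|=o(|\varepsilon|)$, and so $|\varepsilon|/4\le|y^j|\le2|\varepsilon|$. By (6.2),

$$f(y^{2J})\le\frac{|y^J|^2}{2\alpha J}\le C|\varepsilon|^p<\lambda|y^{2J}|^p,$$

where $\lambda>\gamma^*$ does not depend on $\varepsilon$. Thus $y^{2J}\in V(\lambda,\delta(\lambda))$, and $x^N+\varepsilon e\in S$ for all sufficiently small $\varepsilon\ne0$.

Let $E_0$ be the set of points $x\in E$ that are isolated in the intersection of $E$ with the line $x+\mathbb Re$. It is a Borel set, and it meets each line parallel to $e$ in at most countably many points. By Fubini's theorem it has measure zero. We have shown that $E\subset\bigcup_NT^{-N}(E_0)$. Since $T$ is a local diffeomorphism, $E$ has measure zero. $\square$

## LITERATURE CITED

1. A.S. Antipin, *Differential Equations*, **30**, No. 11, 1703–1713 (1994).

2. H. Attouch and J. Bolte, *Mathematical Programming*, **116**, 5–16 (2009).

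3. H. Attouch, J. Bolte, and B.F. Svaiter, *Mathematical Programming*, **137**, 91–129 (2013).

4. P. Frankel, G. Garrigos, and J. Peypouquet, *Journal of Optimization Theory and Applications*, **165**, 874–900 (2015).

5. K. Kurdyka, T. Mostowski, and A. Parusiński, *Annals of Mathematics*, **152**, 763–792 (2000).

6. K. Kurdyka and A. Parusiński, *Advanced Studies in Pure Mathematics*, **43**, 137–177 (2006).

7. B. Choi and P.-K. Hung, *Thom's Gradient Conjecture for Nonlinear Evolution Equations*, Preprint (2024).

8. D. Adams and L. Simon, *Indiana University Mathematics Journal*, **37**, 225–254 (1988).

9. M. Ghisi, M. Gobbino, and A. Haraux, *Journal de Mathématiques Pures et Appliquées*, **103**, 868–899 (2015).

10. I. Necoara, Yu. Nesterov, and F. Glineur, *Mathematical Programming*, **175**, 69–107 (2019).

11. J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Transactions of the American Mathematical Society*, **362**, 3319–3363 (2010).

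12. L. van den Dries and C. Miller, *Duke Mathematical Journal*, **84**, 497–540 (1996).

13. J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *SIAM Journal on Optimization*, **18**, 556–572 (2007).

14. J. Gwoździewicz, *Commentarii Mathematici Helvetici*, **74**, 364–375 (1999).

15. T.-S. Pham, *Local Minimizers of Semi-Algebraic Functions from the Viewpoint of Tangencies*, arXiv:1901.01698 (2019).

16. O. Romero and M. Benosman, *Finite-Time Convergence in Continuous-Time Optimization*, Proceedings of the 37th International Conference on Machine Learning (2020).

17. Yu. Nesterov and B.T. Polyak, *Mathematical Programming*, **108**, 177–205 (2006).

18. P. Ochs, Y. Chen, T. Brox, and T. Pock, *SIAM Journal on Imaging Sciences*, **7**, 1388–1419 (2014).

19. Q. Rebjock and N. Boumal, *Fast Convergence to Non-Isolated Minima: Four Equivalent Conditions for $C^2$ Functions*, arXiv:2303.00096 (2023).
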